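\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{On nonlinear strong data processing and the dissipation of information under photon loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong data processing inequalities measure how much distinguishability a channel destroys. For photon loss, no linear inequality holds uniformly over inputs of bounded mean energy, so one needs nonlinear ones. We prove such inequalities for the pure-loss channel of transmissivity $\lambda$ on any finite number $m$ of modes. First, we show that two states with mean photon numbers $E_1,E_2$ have output fidelity at least $\exp\big(-\frac{\lambda}{2(1-\lambda)}(\sqrt{E_1}+\sqrt{E_2})^2\big)$. This bound does not depend on $m$, its constant is optimal, and it comes with a reverse inequality for the trace norm. Next, we derive nonlinear contraction of the trace distance and, for fixed $m$, of the mutual information. We then consider chains of $n$ lossy links with arbitrary repeaters, mean photon number at most $E$ per link, and no side channels. The best distinguishability of a classical bit decays as $\frac{\lambda}{1-\lambda}\frac{E}{\log n}$, asymptotically within a factor of four. A qubit cannot be carried over more than $\exp(94\min\{m,E\}/(1-\lambda))$ links, for $1\le E\le\infty$. When the loss is below an absolute constant and $E$ is above one such constant, this exponent is attained up to a constant factor. In that regime, the smallest error of any bosonic code for one qubit is $\exp(-\Theta(\min\{m,E\}/(1-\lambda)))$.
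\end{abstract}

\tableofcontents

\section{Introduction}

Noise never makes two quantum states easier to tell apart. Many applications need a quantitative form of this principle, such as
\begin{align}\label{eq:linear}
D(\mathcal N(\rho)\|\mathcal N(\sigma))\le\eta\,D(\rho\|\sigma)
\end{align}
with $\eta<1$. If \eqref{eq:linear} holds for all $\rho$ and $\sigma$, information decays exponentially along a chain of copies of $\mathcal N$, whatever is done between them.

For the basic bosonic Gaussian channels, Hirche, Rouz\'e and Stilck Fran\c ca \cite{HRS} computed the best $\eta$ when $\sigma$ is thermal, assuming the constrained minimum output entropy conjecture. That conjecture has since been proved for attenuators at finite energy \cite{EPnI} and for additive noise \cite{BM}. However, a repeater need not emit thermal states, and over general inputs no $\eta<1$ works. Bounding the mean energy does not help, because the sender can emit a very bright pulse with very small probability.

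The classical Gaussian channel has the same defect. Polyanskiy and Wu \cite{PW} and Calmon, Polyanskiy and Wu \cite{CPW} overcame it with \emph{nonlinear} inequalities, and showed that a power-constrained relay chain forgets its input at a logarithmic rate. The quantum counterpart is raised as future work at the end of \cite[Section 8.2]{HRS}. Quantum contraction curves were studied in \cite{HKT}, with numerical results for qubit channels. The classical proofs couple the two inputs as random points in space, and this tool is not available for general states of light.

In this work we develop the nonlinear theory for the pure-loss channel $\cL_\lambda$. Write $\gamma=1-\lambda$ for the loss and $s=\lambda/\gamma$. Our basic inequality, Theorem~\ref{thm:sharp}, is
\begin{align}\label{eq:main}
F(\cL_\lambda(\rho),\cL_\lambda(\sigma))\ge\exp\Big(-\frac s2\big(\sqrt{E_\rho}+\sqrt{E_\sigma}\big)^2\Big),
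\end{align}
where $E_\rho$ is the total mean photon number of $\rho$. It holds for all states on any number of modes. Displaced squeezed states on one mode, a signalling scheme that goes back to \cite{SYM}, attain the exponent at large energy. Hence neither non-Gaussian states nor entanglement between modes can improve it.

The proof passes to the environment and continues the loss channel analytically along a curve of trace-norm contractions. The use of the three-lines theorem is inspired by classical work on lossy population recovery \cite{PSW,DOS}, where it is applied to a scalar generating function. The new ingredient is a curve of maps that handles coherences, has no dependence on the number of modes, and gives the exact constant.

We then derive nonlinear contraction of the trace distance and of the mutual information (Theorems~\ref{thm:trace} and \ref{thm:MI}). The latter answers the question in \cite{HRS} for photon loss. For a chain of $n$ links with mean photon number $E$, we find that the best trace distance between two messages is asymptotically between $sE/\log n$ and $4sE/\log n$ (Theorem~\ref{thm:classical}).

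Quantum information meets a second obstruction, which persists at infinite energy. For small loss and $E$ above an absolute constant, the largest number $n^*$ of links over which $m$ modes can carry a qubit satisfies
\begin{align}\label{eq:mainq}
\log n^*=\Theta\Big(\frac{\min\{m,E\}}{\gamma}\Big),
\end{align}
with absolute constants (Theorem~\ref{thm:quantum}). The optimal error of a single bosonic code has the same exponent. An error exponentially small in $1/\gamma$ was known for Gottesman--Kitaev--Preskill (GKP) codes in the limit of infinite energy \cite{GKP,Albert,Zheng}. Equation~\eqref{eq:mainq} shows that a bounded energy per mode already gives this order, and that no code does better at any energy.

The closest converse results that we know are the following. Fawzi, M\"uller-Hermes and Shayeghi \cite{FMS} proved that $m$ noisy qubits store quantum information for time at most $e^{O(m)}$, even with a free classical memory; see also \cite{HGNW}. Their argument uses the structure of qubit channels. Burchards \cite{Bur} bounded the displacement distance of continuous-variable codes. Neither gives an error bound for photon loss in terms of energy and mode number.

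Finally, our converse bounds extend to thermal attenuators, thermal amplifiers and additive noise. For these channels we make no claim of optimality, and the quantum-limited amplifier is not covered.

\paragraph{Some notation:} The system $A$ consists of $m<\infty$ modes with total photon number $N$, and $E_\rho=\Tr[N\rho]$. The system $R$ is an arbitrary separable reference, on which all maps act trivially. Quadratures satisfy $[q,p]=i$, and $D(\xi)$ is the displacement operator. Logarithms are natural, $h$ is the binary entropy, and $g(x)=(x+1)\log(x+1)-x\log x$.

The channel $\cL_\lambda$ mixes each mode with the vacuum on a beam splitter of transmissivity $\lambda$. Throughout, $0<\lambda<1$, $\gamma=1-\lambda$ and $s=\lambda/\gamma$.

We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Recall that $1-F\le T\le\sqrt{1-F^2}$. The first of these inequalities extends to positive operators as
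\begin{align}\label{eq:PS}
\|P-Q\|_1\ge\Tr P+\Tr Q-2\|\sqrt P\sqrt Q\|_1 .
\end{align}
The complementary channel of $\cL_\lambda$ is $\cL_\gamma$. Thus, if $\ket\psi,\ket\phi$ purify $\rho,\sigma$ on $AR$, Uhlmann's theorem gives
\begin{align}\label{eq:Uhl}
F(\cL_\lambda(\rho),\cL_\lambda(\sigma))=\|\cL_\gamma(\kb\psi\phi)\|_1 .
\end{align}
If $t=T(\rho,\sigma)>0$, we write $\rho-\sigma=t(\rho_+-\rho_-)$ with orthogonal states $\rho_\pm$, called the \emph{Jordan components}. Then $T(\Phi(\rho),\Phi(\sigma))=t\,T(\Phi(\rho_+),\Phi(\rho_-))$ for every channel $\Phi$. We use Hadamard's three-lines theorem for bounded analytic functions with values in a Banach space.

\section{Nonlinear data processing for photon loss}

In this section we first prove an interpolation inequality for $\cL_\gamma$ and deduce \eqref{eq:main} from it. We then prove a second inequality, which involves the number of modes instead of the energy.

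\subsection{An interpolation inequality}

For $0<\alpha<1$ define the damping operator
\begin{align*}
\Gamma_\alpha:=\Big(\frac{1-\alpha}{1+\alpha}\Big)^{N/2}=e^{-N\artanh\alpha}.
\end{align*}
The next theorem says that an operator which is almost erased by loss has almost no low-energy part.

\begin{theorem}\label{thm:interp}
Let $\alpha,\beta\in(0,1)$ be such that $\theta:=\frac{2\alpha\beta}{s(\alpha+\beta)}\le1$. Then every trace-class operator $X$ on $AR$ satisfies
\begin{align}\label{eq:interp}
\|\Gamma_\alpha X\Gamma_\beta\|_1\le\|X\|_1^{1-\theta}\,\|\cL_\gamma(X)\|_1^{\theta}.
\end{align}
\end{theorem}

The proof needs two lemmas. For $a,b,c\in\mathbb C$, let $\Lambda_{a,b,c}$ act on each mode by
\begin{align*}
\Lambda_{a,b,c}(\kb n{n'})=\sum_{k}\sqrt{\tbinom nk\tbinom{n'}k}\;a^{n-k}b^{n'-k}c^k\,\kb{n-k}{n'-k}.
\end{align*}
In particular $\cL_\tau=\Lambda_{\sqrt\tau,\sqrt\tau,1-\tau}$ and $\Lambda_{a,b,0}(X)=a^NXb^N$. Call $(a,b,c)$ \emph{admissible} if $|a|,|b|\le1$ and $|c|^2\le(1-|a|^2)(1-|b|^2)$.

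\begin{lemma}\label{lem:maps}
We have $\Lambda_{a',b',c'}\circ\Lambda_{a,b,c}=\Lambda_{aa',\,bb',\,c+abc'}$. If $(a,b,c)$ is admissible, then $\Lambda_{a,b,c}$ is a trace-norm contraction on $AR$.
\end{lemma}

\begin{proof}
The composition rule follows from $\binom nk\binom{n-k}{j-k}=\binom nj\binom jk$ and the binomial theorem.

For the second claim, factor $c=\tilde a\tilde b$ with $|\tilde a|^2\le1-|a|^2$ and $|\tilde b|^2\le1-|b|^2$. On each mode put
\begin{align*}
V\ket n=\sum_k\sqrt{\tbinom nk}\,a^{n-k}\tilde a^k\,\ket{n-k}\ket k ,
\end{align*}
and define $V'$ in the same way from the complex conjugates of $b$ and $\tilde b$. The vectors $V\ket n$ are orthogonal and have squared norms $(|a|^2+|\tilde a|^2)^n\le1$. Hence $V$ is a contraction, and so is $V'$. The map $\Lambda_{a,b,c}$ sends $X$ to the partial trace of $V^{\otimes m}X(V'^{\otimes m})^\dagger$ over the second factors.
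\end{proof}

For $\re z\ge0$ we now consider the curve
\begin{align*}
a(z)=\frac{\sqrt{1-\alpha^2}}{1+\alpha z},\qquad b(z)=\frac{\sqrt{1-\beta^2}}{1+\beta z},\qquad c(z)=\frac{\alpha\beta(z^2-1)}{(1+\alpha z)(1+\beta z)} .
\end{align*}

\begin{lemma}\label{lem:curve}
Let $0<\tau\le1$ and $u=(1-\tau)/\tau$. If $\re z\ge\frac{u(\alpha+\beta)}{2\alpha\beta}$, then the triple
\begin{align*}
\Big(\frac{a(z)}{\sqrt\tau},\ \frac{b(z)}{\sqrt\tau},\ \frac{c(z)-1+\tau}{\tau}\Big)
\end{align*}
is admissible.
\end{lemma}

\begin{proof}
Put $x=\re z$, $y=|z|^2$, $k=1/\tau=1+u$, $P=\alpha\beta$ and $S=\alpha+\beta$. Clearing denominators gives
\begin{align*}
A_\alpha&:=|1+\alpha z|^2\big(1-k|a(z)|^2\big)=\alpha^2(y+k)+2\alpha x-u,\\
B&:=(1+\alpha z)(1+\beta z)\,k\,(c(z)-1+\tau)=P(z^2-k)-u(1+Sz),
\end{align*}
and likewise $A_\beta$. We must show that $A_\alpha,A_\beta\ge0$ and $A_\alpha A_\beta\ge|B|^2$.

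The hypothesis reads $2Px\ge uS$. It implies $2\alpha x\ge u$ and $2\beta x\ge u$, so $A_\alpha,A_\beta\ge0$. Next,
\begin{align*}
A_\alpha A_\beta&=P^2(y+k)^2+2PSx(y+k)+4Px^2-u(S^2-2P)(y+k)-2uSx+u^2,\\
|B|^2&=P^2\big((y+k)^2-4kx^2\big)-2uP\big(2x^2-y-k+Sx(y-k)\big)+u^2(1+2Sx+S^2y).
\end{align*}
Subtracting and using $k=1+u$, we obtain
\begin{align*}
A_\alpha A_\beta-|B|^2=k\,(2Px-uS)\,\big(S(y+1)+2(1+P)x\big)\ge0.&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Both sides of \eqref{eq:interp} are continuous in $X$. We may therefore assume that $X$ is supported on a subspace of bounded photon number. Then $f(z):=\Lambda_{a(z),b(z),c(z)}(X)$ is a polynomial in $a(z),b(z),c(z)$ with trace-class coefficients, so it is analytic near the half-plane $\re z\ge0$.

Lemma~\ref{lem:curve} with $\tau=1$ and Lemma~\ref{lem:maps} give $\|f(z)\|_1\le\|X\|_1$ on this half-plane. By the composition rule,
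\begin{align*}
f(z)=\Lambda_{a(z)/\sqrt\gamma,\ b(z)/\sqrt\gamma,\ (c(z)-1+\gamma)/\gamma}\big(\cL_\gamma(X)\big).
\end{align*}
Lemma~\ref{lem:curve} with $\tau=\gamma$, for which $u=s$, now gives $\|f(z)\|_1\le\|\cL_\gamma(X)\|_1$ on the line $\re z=1/\theta$.

Since $c(1)=0$, we have $f(1)=\Gamma_\alpha X\Gamma_\beta$. The three-lines theorem on $0\le\re z\le1/\theta$, evaluated at $z=1$, is the claim.
\end{proof}

\subsection{Sharp bounds for the fidelity and the trace norm}

Letting the damping tend to zero turns \eqref{eq:interp} into a statement about mean energies.

\begin{theorem}\label{thm:sharp}
The following hold for every number of modes.
\begin{itemize}
\item[(i)] All states $\rho,\sigma$ on $A$ of finite energy satisfy \eqref{eq:main}.
\item[(ii)] Let $X$ be an operator on $AR$ with $\|X\|_1=1$, and let $E_1=\Tr[N|X^\dagger|]$ and $E_2=\Tr[N|X|]$ be finite. Then
\begin{align*}
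\|\cL_\gamma(X)\|_1\ge\exp\Big(-\frac{1-\gamma}{2\gamma}\big(\sqrt{E_1}+\sqrt{E_2}\big)^2\Big).
\end{align*}
\end{itemize}
In neither statement can the constant $\frac s2=\frac{1-\gamma}{2\gamma}$ be lowered, even for one mode.
\end{theorem}

\begin{proof}
By \eqref{eq:Uhl}, (i) is the case $X=\kb\psi\phi$ of (ii).

To prove (ii), fix $x,y>0$ and take $\alpha=\epsilon x$, $\beta=\epsilon y$ with $\epsilon\to0$. Let $X=W|X|$ be the polar decomposition, and put $\Delta_\alpha=1-\Gamma_\alpha$. Since $XW^\dagger=|X^\dagger|$ and $W^\dagger X=|X|$,
\begin{align*}
\Tr[W^\dagger\Gamma_\alpha X\Gamma_\beta]=1-\Tr[\Delta_\alpha|X^\dagger|]-\Tr[\Delta_\beta|X|]+\Tr[W^\dagger\Delta_\alpha X\Delta_\beta].
\end{align*}
We have $0\le\Delta_\alpha\le\min\{1,N\artanh\alpha\}$. By Cauchy--Schwarz, the last term has modulus at most $(\Tr[\Delta_\alpha^2|X^\dagger|]\,\Tr[\Delta_\beta^2|X|])^{1/2}$. This is $o(\epsilon)$ by dominated convergence. Theorem~\ref{thm:interp} therefore gives
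\begin{align*}
\|\cL_\gamma(X)\|_1^{\theta}\ge1-\epsilon(xE_1+yE_2)-o(\epsilon),\qquad\theta=\frac{2\epsilon xy}{s(x+y)} .
\end{align*}
Taking logarithms and letting $\epsilon\to0$,
\begin{align*}
-\log\|\cL_\gamma(X)\|_1\le\frac s2\Big(\frac1x+\frac1y\Big)(xE_1+yE_2).
\end{align*}
The infimum over $x,y>0$ is $\frac s2(\sqrt{E_1}+\sqrt{E_2})^2$.

For optimality, take the squeezed vacuum with position variance $e^{-2r}/2$ and displace it by the real amplitudes $d$ and $-d'$. The two states have energies $d^2+\sinh^2r$ and $d'^2+\sinh^2r$. Measuring position after the loss gives two Gaussians with variance $(\gamma+\lambda e^{-2r})/2$, whose means differ by $\sqrt{2\lambda}(d+d')$. Fidelity does not decrease under measurement, so
\begin{align}\label{eq:squeezed}
F(\cL_\lambda(\rho),\cL_\lambda(\sigma))\le\exp\Big(-\frac{\lambda(d+d')^2}{2(\gamma+\lambda e^{-2r})}\Big).
\end{align}
Let $d,d'\to\infty$ and then $r\to\infty$. This proves optimality in (i), and hence in (ii).
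\end{proof}

\begin{remark}
For orthogonal states $\rho,\sigma$ of energy at most $E$, the choice $X=(\rho-\sigma)/2$ gives $T(\cL_\gamma(\rho),\cL_\gamma(\sigma))\ge e^{-2E(1-\gamma)/\gamma}$. Thus (ii) is a reverse data processing inequality: spreading photons over many modes cannot hide a bit from someone who collects a fraction $\gamma$ of the light.
\end{remark}

\subsection{A bound without an energy constraint}

At infinite energy the output fidelity can be arbitrarily small. However, if it is very small at one value of the loss, it is still small when half of the light is lost.

\begin{proposition}\label{prop:modes}
Every trace-class operator $X$ on $AR$ satisfies
\begin{align*}
\|\cL_{1/2}(X)\|_1\le34^m\,\|X\|_1^{1-\gamma/8}\,\|\cL_\gamma(X)\|_1^{\gamma/8}.
\end{align*}
In particular, all states $\rho,\sigma$ on $A$ satisfy
\begin{align}\label{eq:modes}
F(\cL_{1/2}(\rho),\cL_{1/2}(\sigma))\le34^m\,F(\cL_\lambda(\rho),\cL_\lambda(\sigma))^{\gamma/8}.
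\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1: phase-space functions.} We use the ordered phase-space functions of Cahill and Glauber \cite{CG}. For $\re z>0$ let
\begin{align*}
G_z=\Big(\frac2{z+1}\Big)^m\Big(\frac{z-1}{z+1}\Big)^N,\qquad W_z[X](\zeta)=\pi^{-m}\Tr_A\big[X\,D(\zeta)G_zD(\zeta)^\dagger\big].
\end{align*}
The operator $G_z$ is analytic in $z$ and has characteristic function $e^{-z|\xi|^2/2}$. The Fourier transform of $W_z[X]$ is $\chi_X(\xi)e^{-z|\xi|^2/2}$, where $\chi_X(\xi)=\Tr_A[XD(\xi)]$. Summing a geometric series,
\begin{align*}
\|G_z\|_1=\Big(\frac{|z+1|+|z-1|}{2\re z}\Big)^m\le\Big(\frac{\sqrt2\,|z+1|}{\re z}\Big)^m .
\end{align*}
Write $\|W\|=\int\|W(\zeta)\|_1\,d^{2m}\zeta$. We claim that $\|W_z[X]\|\le\|X\|_1\|G_z\|_1$. By singular value decomposition, it suffices to check this with $X$ and $G_z$ replaced by rank-one operators. In that case it follows from Cauchy--Schwarz and the identity $\pi^{-m}\int D(\zeta)\kb vvD(\zeta)^\dagger d^{2m}\zeta=\|v\|^2I$.

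\textbf{Step 2: interpolation.} Set $w(z)=(z+1)^{-m}W_z[X]$. By Step 1, $\|w(z)\|\le(4\sqrt2)^m\|X\|_1$ for $\re z\ge1/4$.

The characteristic function of $\cL_\gamma(X)$ is $\chi_X(\sqrt\gamma\xi)e^{-(1-\gamma)|\xi|^2/2}$. If $z'+1=\gamma(z+1)$, it follows that
\begin{align*}
W_{z'}[\cL_\gamma(X)](\zeta)=\gamma^{-m}W_z[X](\zeta/\sqrt\gamma),
\end{align*}
so these two functions have the same norm. The line $\re z=2/\gamma-1$ corresponds to $\re z'=1$. On it, Step 1 gives $\|w(z)\|\le(\sqrt2\gamma)^m\|\cL_\gamma(X)\|_1$. The three-lines theorem at $z=1/2$ yields
\begin{align*}
\|W_{1/2}[X]\|\le(6\sqrt2)^m\|X\|_1^{1-\theta}\|\cL_\gamma(X)\|_1^\theta,\qquad\theta=\frac{1/4}{2/\gamma-5/4}\ge\frac\gamma8 .
\end{align*}
We may replace $\theta$ by $\gamma/8$ because $\|\cL_\gamma(X)\|_1\le\|X\|_1$.

\textbf{Step 3: reconstruction.} Comparing characteristic functions shows that
\begin{align*}
\cL_{1/2}(X)=\int D(\zeta/\sqrt2)\,G_{1/4}\,D(\zeta/\sqrt2)^\dagger\otimes W_{1/2}[X](\zeta)\,d^{2m}\zeta .
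\end{align*}
Since $\|G_{1/4}\|_1=4^m$ and $24\sqrt2<34$, the first claim follows. The second follows from \eqref{eq:Uhl}.
\end{proof}

\section{Contraction curves}

We now treat inputs that may already be hard to distinguish. We begin with the trace distance and then pass to the mutual information.

\subsection{Trace distance}

Classically, the Jordan components of two inputs at distance $t$ have total energy at most $(E_\rho+E_\sigma)/t$. This fails for quantum states. The vectors $\sqrt{1-\epsilon^2}\ket0\pm\epsilon\ket k$ have energy $\epsilon^2k$ and distance about $2\epsilon$, while their Jordan components have energy $k/2$. We therefore bound a quantile of the photon number instead of its mean.

\begin{theorem}\label{thm:trace}
Let $0<\delta<1/4$ and $c_\delta=\frac12\delta^{4(1+s/\delta)}$. For every $m$ and all states $\rho,\sigma$ of finite energy with $t=T(\rho,\sigma)>0$,
\begin{align}\label{eq:trace}
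T(\cL_\lambda(\rho),\cL_\lambda(\sigma))\le t\left(1-c_\delta\exp\Big(-\frac{2s(E_\rho+E_\sigma)}{(1-4\delta)\,t}\Big)\right).
\end{align}
\end{theorem}

\begin{proof}
Let $\Pi_k$ project onto $N\le k$, and put $Q_k=1-\Pi_k$ and $p_\pm(k)=\Tr[\rho_\pm\Pi_k]$. Let $K_\pm$ be the least $k\ge0$ with $p_\pm(k)\ge\delta^2$.

\textbf{Step 1: bounding $K_++K_-$.} Since $\sqrt{\rho_+}\sqrt{\rho_-}=0$, the fidelity of $Q_k\rho_+Q_k$ and $Q_k\rho_-Q_k$ is
\begin{align*}
\|\sqrt{\rho_+}Q_k\sqrt{\rho_-}\|_1=\|\sqrt{\rho_+}\Pi_k\sqrt{\rho_-}\|_1\le\sqrt{p_+(k)p_-(k)} .
\end{align*}
By \eqref{eq:PS},
\begin{align*}
\Tr[Q_k(\rho+\sigma)]\ge\|Q_k(\rho-\sigma)Q_k\|_1\ge t\Big(2-\big(\sqrt{p_+(k)}+\sqrt{p_-(k)}\big)^2\Big).
\end{align*}
The right-hand side is at least $2t(1-3\delta)$ for $k<\min K_\pm$. It is at least $t(1-3\delta)$ for $\min K_\pm\le k<\max K_\pm$. As $N=\sum_{k\ge0}Q_k$, we conclude that
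\begin{align}\label{eq:quantile}
E_\rho+E_\sigma\ge t(1-3\delta)(K_++K_-).
\end{align}

\textbf{Step 2: bounding the fidelity.} Put $f=F(\cL_\lambda(\rho_+),\cL_\lambda(\rho_-))$. Apply Theorem~\ref{thm:interp} with $\alpha=\beta=\min\{s,\delta\}$ and $X=\kb{\psi_+}{\psi_-}$, where $\ket{\psi_\pm}$ purify $\rho_\pm$. With \eqref{eq:Uhl} this gives
\begin{align*}
f^{\alpha/s}\ge\big(\Tr[\rho_+\Gamma_\alpha^2]\,\Tr[\rho_-\Gamma_\alpha^2]\big)^{1/2}\ge\delta^2e^{-(K_++K_-)\artanh\alpha}.
\end{align*}
Now $\artanh\alpha\le\alpha/(1-\delta^2)$, $s/\alpha\le1+s/\delta$ and $(1-\delta^2)(1-3\delta)\ge1-4\delta$. Together with \eqref{eq:quantile}, these imply
\begin{align*}
f\ge\delta^{2(1+s/\delta)}\exp\Big(-\frac{s(E_\rho+E_\sigma)}{(1-4\delta)t}\Big).
\end{align*}
The claim follows from $T(\cL_\lambda(\rho),\cL_\lambda(\sigma))\le t\sqrt{1-f^2}\le t(1-f^2/2)$.
\end{proof}

\begin{remark}
For $E_\rho=E_\sigma=E$ and small $\delta$, the exponent in \eqref{eq:trace} is close to $4sE/t$. This is correct within a factor of two as $t\to0$. Indeed, send the vacuum with probability $1-t$, and otherwise one of the two states in \eqref{eq:squeezed}, with $d=d'$ and energy $E/t$. The input distance is at most $t$. If $r$ grows slowly, the output distance is at least $t(1-e^{-(2s-o(1))E/t})$.
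\end{remark}

\subsection{Mutual information}

The curve proposed in \cite{HRS}, following \cite{CPW}, is
\begin{align*}
F_I(t):=\sup\big\{I(U:B)\ :\ I(U:A)\le t,\ \Tr[N\rho_A]\le E\big\}.
\end{align*}
The supremum is over classical-quantum states $\rho_{UA}$ with $U$ finite, and $B$ is the output of $\cL_\lambda$.

\begin{theorem}\label{thm:MI}
Fix $m$, $\lambda$ and $0<E<\infty$. Then $F_I(t)<t$ for all $t>0$. Moreover, as $t\to0$,
\begin{align*}
\log\frac1{t-F_I(t)}=\Theta\Big(\frac1t\log\frac1t\Big),
\end{align*}
with constants depending on $m$, $\lambda$ and $E$.
\end{theorem}

\begin{proof}
Consider an ensemble $\{p_u,\rho_u\}$ with average $\bar\rho$ of energy at most $E$. Put $t_u=T(\rho_u,\bar\rho)$, $\epsilon=\sum_up_ut_u$ and $\Delta=I(U:A)-I(U:B)$. We may assume $\epsilon>0$.

\textbf{Step 1: $\Delta$ controls $\epsilon$.} We use the universal recovery theorem \cite[Theorem 2.1]{JRSWW}, which holds on separable Hilbert spaces. It gives a channel $\cR$, independent of $u$, with $\cR\cL_\lambda(\bar\rho)=\bar\rho$ and
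\begin{align*}
D(\rho_u\|\bar\rho)-D(\cL_\lambda(\rho_u)\|\cL_\lambda(\bar\rho))\ge-2\log F(\rho_u,\cR\cL_\lambda(\rho_u))\ge T(\rho_u,\cR\cL_\lambda(\rho_u))^2 .
\end{align*}
By the triangle inequality and data processing,
\begin{align*}
T(\rho_u,\cR\cL_\lambda(\rho_u))\ge t_u-T(\cL_\lambda(\rho_u),\cL_\lambda(\bar\rho)).
\end{align*}
Apply Theorem~\ref{thm:trace} with $\delta=1/8$ and average over $u$. The function $(t,e)\mapsto t\exp(-4se/t)$ is jointly convex, so
\begin{align}\label{eq:gap}
\sqrt\Delta\ge\sum_up_u\,c_{1/8}\,t_u\,e^{-4s(E_{\rho_u}+E_{\bar\rho})/t_u}\ge c_{1/8}\,\epsilon\,e^{-8sE/\epsilon}.
\end{align}

\textbf{Step 2: $\epsilon$ controls $I(U:A)$.} This is a standard truncation argument. Suppose $\epsilon\le\epsilon_0:=\min\{\frac12,\frac1{2E}\}$. Let $\Pi$ project onto $N\le1/\epsilon$. Its rank is at most $(1+1/\epsilon)^m$, and $\mu:=\Tr[\bar\rho(1-\Pi)]\le E\epsilon$. We modify the ensemble twice.
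\begin{itemize}
\item Pinch with $\{\Pi,1-\Pi\}$. This does not lower the entropy of $\bar\rho$. By the Araki--Lieb inequality, it raises the average entropy of the $\rho_u$ by at most $h(\mu)$.
\item Replace the block $1-\Pi$ by a one-dimensional flag. This lowers the mutual information by at most $\mu\,m\,g(E/(m\mu))$, since thermal states maximize entropy at given energy. This bound is increasing in $\mu$.
\end{itemize}
The remaining ensemble is finite-dimensional. By the continuity bound of \cite{Aud}, its mutual information is at most $\epsilon m\log(1+1/\epsilon)+h(\epsilon)$. Adding the three contributions gives
\begin{align}\label{eq:cont}
I(U:A)\le C\epsilon\log(1/\epsilon),\qquad C=C(m,E).
\end{align}

\textbf{Step 3: lower bounding the gap.} Suppose $I(U:A)\le t$. If $I(U:A)\le t/2$, then $t-I(U:B)\ge t/2$. Otherwise, either $\epsilon>\epsilon_0$ or \eqref{eq:cont} applies. In both cases $\epsilon$ is at least a positive function of $t$, which is of order $t/\log(1/t)$ for small $t$. Equation~\eqref{eq:gap} then gives $F_I(t)<t$ and $t-F_I(t)\ge\exp(-O(t^{-1}\log(1/t)))$.

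\textbf{Step 4: upper bounding the gap.} Choose $p<1/2$ with $h(p)=t$. Send the Fock state with $k=\lfloor E/p\rfloor$ photons with probability $p$, and the vacuum otherwise. Then $I(U:A)=t$ for small $t$. Photon detection errs with probability at most $\gamma^k$, so Fano's inequality gives $t-F_I(t)\le h(\gamma^k)$. Finally, $k$ is of order $t^{-1}\log(1/t)$.
\end{proof}

\section{Dissipation of information in repeater chains}

In this section we apply the above inequalities to long chains of lossy links, first for a classical bit and then for a qubit.

\begin{definition}
A \emph{chain} of length $n$ on $m$ modes is a channel
\begin{align*}
\Phi=\cR_n\circ\cL_\lambda\circ\cR_{n-1}\circ\dots\circ\cR_1\circ\cL_\lambda\circ\mathcal E ,
\end{align*}
where $\mathcal E$ encodes a qubit into $A$ and the repeaters $\cR_j$ are arbitrary channels. The chain has \emph{energy at most $E$} if, for the maximally mixed input, each of the $n$ states entering $\cL_\lambda$ has mean photon number at most $E$. The value $E=\infty$ means that there is no constraint.
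\end{definition}

The same model describes a memory made of $m$ oscillators with $n$ rounds of perfect error correction. Nothing passes from one repeater to the next except the $m$ modes.

\subsection{Classical information}

Let $d_n$ be the supremum of $T(\Phi(\kb00),\Phi(\kb11))$ over chains of length $n$ and energy at most $E$.

\begin{theorem}\label{thm:classical}
Let $0<E<\infty$ and $0<\delta<1/4$. If a chain of length $n$ and energy at most $E$ leaves the two messages at trace distance at least $t\in(0,1)$, then
\begin{align}\label{eq:length}
n\le\frac{\log(1/t)}{c_\delta}\exp\Big(\frac{4sE}{(1-4\delta)t}\Big),
\end{align}
whatever the number of modes. Moreover, for every $m\ge1$,
\begin{align*}
sE\le\liminf_{n\to\infty}d_n\log n\le\limsup_{n\to\infty}d_n\log n\le4sE .
\end{align*}
\end{theorem}

\begin{proof}
At the input of each link, the two states have distance at least $t$ and energies summing to at most $2E$. Put $a=4sE/(1-4\delta)$. By Theorem~\ref{thm:trace}, each link multiplies the distance by at most $1-c_\delta e^{-a/t}$. Hence $t\le\exp(-nc_\delta e^{-a/t})$, which is \eqref{eq:length}. For any $b>a$, the choice $t=b/\log n$ violates \eqref{eq:length} when $n$ is large. Letting $\delta\to0$ proves the upper limit.

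For the lower limit we use one mode. Let $\phi$ be a smooth, real, even wave function supported in $[-w,w]$, with energy $E'$. By smoothly truncating the vacuum, we can make $E'$ arbitrarily small. Let $\psi$ be the translate of $\phi$ by $2\ell$, which has energy $E'+2\ell^2$.

For message $0$ the encoder sends $\phi$. For message $1$ it sends $\psi$ with probability $t$, and $\phi$ otherwise. Each repeater measures position, compares the outcome with $\sqrt\lambda\,\ell$, and sends $\phi$ or $\psi$ accordingly.

The outcome is distributed as $\sqrt\lambda\,q+\sqrt\gamma\,Z$, with $Z$ a centred Gaussian of variance $1/2$. So a repeater errs with probability at most $p=e^{-s(\ell-w)^2}$. Choose $\ell>w$ such that $np=(\log n)^{-2}$. Then $\ell^2=(1+o(1))s^{-1}\log n$.

The energy on each link is at most $E'+2\ell^2(t/2+np)=E'+\ell^2t+o(1)$. Thus $t=(E-2E')/\ell^2$ is allowed for large $n$. The final distance is at least $t-2np$. This gives $\liminf d_n\log n\ge s(E-2E')$, and we let $E'\to0$.
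\end{proof}

\subsection{Quantum information}

Say that a chain \emph{carries a qubit} if $T(\Phi(\rho),\rho)\le1/10$ for all qubit states $\rho$. Let $n^*$ be the largest length of such a chain on $m$ modes with energy at most $E$, and put $n^*=0$ if there is none.

\begin{theorem}\label{thm:quantum}
For all $0<\gamma<1$, $m\ge1$ and $1\le E\le\infty$,
\begin{align*}
n^*\le\exp\Big(\frac{94\min\{m,E\}}\gamma\Big).
\end{align*}
Conversely, there are absolute constants $c,\gamma_0>0$ and $E_0\ge1$ such that, for all $\gamma\le\gamma_0$, $m\ge1$ and $E_0\le E\le\infty$,
\begin{align*}
n^*\ge\exp\Big(\frac{c\min\{m,E\}}\gamma\Big).
\end{align*}
\end{theorem}

We first construct the codes for the lower bound. The ingredients are known: the GKP lattice \cite{GKP}, its subsystem decomposition \cite{GK,PBM}, the conversion of loss into random displacements \cite{Albert}, and good qubit codes \cite{CS}. The point is to use a compactly supported wave function on the lattice cell in place of the usual Gaussian. Small displacements are then corrected exactly at finite energy.

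\begin{lemma}\label{lem:code}
There are absolute constants $c_1,\gamma_1>0$ and $E_0\ge1$ with the following property. For every $k\ge1$ and $\gamma\le\gamma_1$, there are an encoder $\mathcal E$ of a qubit into $k$ modes and a decoder $\mathcal D$ such that all encoded states have energy at most $kE_0$, and
\begin{align*}
\mathcal D\circ\cL_\lambda\circ\mathcal E=(1-\epsilon)\,\mathrm{id}+\epsilon\,\Psi
\end{align*}
for some channel $\Psi$ and some $\epsilon\le e^{-c_1k/\gamma}$.
\end{lemma}

\begin{proof}
Let $a=\sqrt\pi$ and $C=[-a/2,a/2)^2$. Define $J:\mathbb C^2\otimes L^2(C)\to L^2(\mathbb R)$ as follows. For $j\in\{0,1\}$, $l\in\mathbb Z$ and $u\in[-a/2,a/2)$,
\begin{align*}
J(\ket j\otimes w)(la+u)=\begin{cases}a^{-1/2}\int_{-a/2}^{a/2}w(u,v)e^{ilav}\,dv&\text{if }l\equiv j\pmod 2,\\0&\text{otherwise.}\end{cases}
\end{align*}
For each $j$, the functions $a^{-1/2}e^{ilav}$ with $l\equiv j$ form an orthonormal basis of $L^2[-a/2,a/2)$. Hence $J$ is unitary.

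Fix a smooth unit vector $w$ supported in $(-a/4,a/4)^2$, and encode $\ket j$ as $J(\ket j\otimes w)$. Both code words are Schwartz functions. So all states in their span have energy at most some absolute constant $E_0\ge1$.

Consider a shift of position by $u_0$ followed by a shift of momentum by $v_0$, with $|u_0|,|v_0|\le a/4$. It maps $J(\ket j\otimes w)$ to $J(\ket j\otimes w')$, where
\begin{align*}
w'(u,v)=e^{iv_0u}\,w(u-u_0,v-v_0).
\end{align*}
This function does not depend on $j$. Applying $J^{-1}$ and discarding $L^2(C)$ therefore recovers the qubit exactly.

The decoder first applies the quantum-limited amplifier of gain $1/\lambda$. Composed with $\cL_\lambda$, this is a random displacement in which $u_0$ and $v_0$ are independent centred Gaussians of variance $1/s$. Call a mode \emph{bad} if $\max\{|u_0|,|v_0|\}>a/4$. Modes are bad independently, each with probability at most $2e^{-\pi s/32}$.

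By \cite{CS}, there is an absolute $\delta_0\in(0,1)$ such that, for every $k$, some encoding of one qubit into $k$ qubits corrects arbitrary errors on any $\lfloor\delta_0k\rfloor$ of them. (For small $k$ this number is zero.) Encode each of these $k$ qubits into one mode as above. Decoding is exact unless more than $\delta_0k$ modes are bad. For small $\gamma$, that event has probability at most
\begin{align*}
2^k\big(2e^{-\pi s/32}\big)^{\delta_0k}\le\big(4e^{-\delta_0\pi s/32}\big)^k\le e^{-c_1k/\gamma}.&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Suppose that a chain of length $n$ carries a qubit. Then the two eigenstates of $\sigma_z$ stay at distance at least $4/5$ throughout the chain, and so do those of $\sigma_x$.

\textbf{Step 1: the energy bound.} If $E<\infty$, apply \eqref{eq:length} with $t=4/5$ and $\delta=1/8$. Using $s\le1/\gamma$ and $E\ge1$, we obtain
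\begin{align*}
\log n\le10sE+67s+8\le85E/\gamma .
\end{align*}

\textbf{Step 2: a link that loses almost nothing.} Along the chain, each of the two distances drops by at most $1/5$ in total. So there is a link on which each drops by at most $2/(5n)$. Let $\Theta$ be the channel from the qubit to the input of this link.

Consider either pair of states at this input, with distance $t\ge4/5$ and Jordan components $\rho_\pm$. Then $1-T(\cL_\lambda(\rho_+),\cL_\lambda(\rho_-))\le1/(2n)$. It follows that $F(\cL_\lambda(\rho_+),\cL_\lambda(\rho_-))\le n^{-1/2}$. By \eqref{eq:modes},
\begin{align*}
F(\cL_{1/2}(\rho_+),\cL_{1/2}(\rho_-))\le34^m\,n^{-\gamma/16}.
\end{align*}

\textbf{Step 3: the mode bound.} Suppose that $34^mn^{-\gamma/16}\le1/10$. Then after $\cL_{1/2}\circ\Theta$, both pairs have distance at least $\frac45\cdot\frac9{10}=0.72$.

Both outputs of a balanced beam splitter realize $\cL_{1/2}$. Perform the optimal $\pm1$-valued measurement for the $\sigma_z$ pair on one output, and that for the $\sigma_x$ pair on the other. This defines a measurement $\{M_{ij}\}_{i,j=\pm1}$ on the qubit, with
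\begin{align*}
1.44\le\frac12\sum_{i,j=\pm1}\Tr[M_{ij}(i\sigma_z+j\sigma_x)]\le\frac{\sqrt2}2\sum_{i,j}\Tr M_{ij}=\sqrt2 .
\end{align*}
This is a contradiction. Hence $\log n\le16(m\log34+\log10)/\gamma\le94m/\gamma$.

\textbf{Step 4: achievability.} Use Lemma~\ref{lem:code} with $k=\min\{m,\lfloor E/E_0\rfloor\}\ge\min\{m,E\}/(2E_0)$, and leave the other modes in the vacuum. Let each repeater decode and re-encode. After $n$ links the error is at most $ne^{-c_1k/\gamma}$. Thus $n^*\ge\lfloor e^{c_1k/\gamma}/10\rfloor$, which is at least $e^{c_1k/(2\gamma)}$ for $\gamma$ below an absolute constant.
\end{proof}

The theorem also determines the order of the best error exponent for a single round of error correction. Let $\epsilon^*$ be the infimum of $\max_\rho T(\mathcal D\circ\cL_\lambda\circ\mathcal E(\rho),\rho)$. Here $\mathcal D$ is any decoder, and $\mathcal E$ is any encoder of a qubit into $m$ modes whose outputs all have energy at most $E$.

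\begin{corollary}
For all $0<\gamma<1$, $m\ge1$ and $1\le E\le\infty$, we have $\epsilon^*\ge\frac1{20}e^{-94\min\{m,E\}/\gamma}$. For $\gamma\le\gamma_0$ and $E\ge E_0$, we also have $\epsilon^*\le e^{-c\min\{m,E\}/\gamma}$.
\end{corollary}

\begin{proof}
If a code has error at most $\epsilon\in(0,1/10]$, then repeating it carries a qubit over $\lfloor1/(10\epsilon)\rfloor\ge1/(20\epsilon)$ links. Theorem~\ref{thm:quantum} gives the lower bound. The upper bound is Lemma~\ref{lem:code}, with $k$ as in Step 4.
\end{proof}

\section{Other Gaussian channels}

Each of the three families of channels treated in \cite{HRS} factors as $\cL_\lambda$ followed by a quantum-limited amplifier. With $\nu$ thermal photons in the environment, matching gains and output energies gives the following values of $s=\lambda/(1-\lambda)$.
\begin{center}
\begin{tabular}{lc}
Channel & $s$\\\hline
Attenuator of transmissivity $0<\tau<1$, $\nu\ge0$ & $\tau/((1-\tau)(1+\nu))$\\
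Amplifier of gain $\kappa>1$, $\nu>0$ & $\kappa/((\kappa-1)\nu)$\\
Additive noise, $\nu>0$ & $1/\nu$
\end{tabular}
\end{center}

\begin{corollary}
Take $s$ from the table and $\gamma=1/(1+s)$. Then \eqref{eq:main}, \eqref{eq:trace}, the inequality $F_I(t)<t$, and the upper bounds of Theorems~\ref{thm:classical} and \ref{thm:quantum} hold for tensor powers of these channels.
\end{corollary}

\begin{proof}
The final amplifier cannot lower the fidelity, nor raise the trace distance or the mutual information. In a chain, it can be absorbed into the next repeater.
\end{proof}

\section{Conclusions}

We have shown that photon loss obeys a nonlinear strong data processing inequality with an optimal constant and no dependence on the number of modes. Together with a second interpolation bound, it determines the order of the reach of repeater chains. For a classical bit, only the energy matters. For a qubit at small loss, the energy and the number of modes are separate resources, and the smaller of the two sets the exponent.

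Several questions remain open. The constant in the decay of $d_n$ is only located between $sE$ and $4sE$, and the constants in Theorem~\ref{thm:quantum} are far apart. We do not know the optimal version of \eqref{eq:main} with thermal noise, or any version independent of $m$ for the quantum-limited amplifier. Finally, the qubit result of \cite{FMS} allows a free classical memory, and it is natural to ask whether \eqref{eq:mainq} survives when the repeaters can also communicate classically.

\end{document}
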